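\documentclass[11pt]{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Scaling positive tensors in parallel]{Scaling positive tensors in parallel:\\ the exponent $1/2$ and its conditional optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

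\begin{abstract}
We study the parallel time needed to scale a positive $d$-tensor to given marginals within $\ell_1$ error $\eps$. We give an algorithm that evaluates the marginals $\eps^{-1/2}$ times, up to a factor polynomial in $d$, $\log(1/\eps)$ and the logarithm of the ratio of the extreme entries. For fixed $d\ge3$ we show that no parallel algorithm of polynomial size has a smaller exponent, unless all Boolean circuits with $T$ gates can be evaluated in depth $T^{1-\delta}$, for some $\delta>0$, and size $2^{T^{o(1)}}$. The hard $n\times n\times n$ instances have uniform target marginals, and entries $1$ and $n^4$ only. The same construction shows that $\ell_p$ regression with $p\ne2$ cannot be approximated within a factor $2$ in polylogarithmic space, unless every problem in $\mathrm P$ is solvable in subpolynomial space.
\end{abstract}

\keywords{Tensor scaling, entropic optimal transport, Sinkhorn algorithm, parallel complexity, locally decodable codes}
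\subjclass[2020]{15A69, 65F35, 68Q17, 68W10, 90C25}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\cA\in\otimes^d\R^n$ be a positive tensor, and let $\rho$ be the ratio of its largest entry to its smallest. A scaling of $\cA$ is a tensor
\[
\cF=[a_{i_1,\ldots,i_d}\exp(y_{i_1,1}+\cdots+y_{i_d,d})].
\]
Its marginal $\s_j(\cF)\in\R^n$ is obtained by summing over all indices except the $j$-th. Fix positive probability vectors $P=(\bp_1,\ldots,\bp_d)$. We call $\cF$ an \emph{$\eps$-scaling} of $\cA$ if its entries sum to $1$ and $\|\s_j(\cF)-\bp_j\|_1\le\eps$ for all $j\in[d]=\{1,\ldots,d\}$. The exact scaling of $\cA=\exp(-\lambda\cC)$ minimizes $\langle\cC,\cU\rangle-H(\cU)/\lambda$ over the nonnegative tensors $\cU$ with marginals $P$, where $H$ is the entropy \cite{Cut13,Fri20}. This is the entropic relaxation of tensor optimal transport (TOT).

Consider fixed $d$ and uniform marginals. Friedland \cite{Fri20} proved that a greedy Sinkhorn algorithm converges geometrically and finds an $\eps$-scaling in $O(n\eps^{-2}\log(n\rho))$ steps. Another greedy rule needs $O(\eps^{-1}\log(n\rho))$ steps \cite{LHCJ22}, and the cyclic rule needs $(2\rho)^{O(1)}\log(1/\eps)$ steps \cite{Car22}. The bounds for the accelerated variants in \cite{LHCJ22,TDGU20} contain powers of $n$. Each step can be carried out in parallel. In \cite[\S3.2]{Fri20} this merit is weighed against the power of $1/\eps$, which sequential methods replace by $\log(1/\eps)$. Can one algorithm have both advantages? If not, which power of $1/\eps$ is the right one?

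The purpose of this paper is to answer these questions, under a standard type of complexity assumption. By a \emph{parallel scaling algorithm} we mean a family of Boolean circuits of bounded fan-in, one for each triple of positive integers $n,\rho,1/\eps$. The circuits have size $(n\rho/\eps)^{O(1)}$ and are constructible in space $O(\log(n\rho/\eps))$. The input is a tensor with entries in $[\rho]$. The output is within $\ell_1$ distance $\eps$ of some $\eps$-scaling to uniform marginals. Random bits and an error probability of $1/3$ are allowed. There is no other restriction on the method; for instance, it may invert Hessians. The depth of the circuits is the parallel time.

We give an algorithm of depth
\begin{equation}\label{depth}
\eps^{-c}\,\bigl(\log(n\rho/\eps)\bigr)^{O(1)}
\end{equation}
with $c=1/2$. Our main result is that for every fixed $d\ge3$ no $c<1/2$ is possible, provided that the following hypothesis holds.

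\smallskip
\noindent\textbf{(H)} \emph{There is no $\delta>0$ such that Boolean circuits with $T$ gates can be evaluated by randomized circuits of depth $O(T^{1-\delta})$ and size $2^{T^{o(1)}}$ that are constructible in space $T^{o(1)}$.}
\smallskip

This is the assumption behind strict P-completeness \cite{Con94}, strengthened to allow randomness and subexponential size. For deterministic algorithms we also exclude all sufficiently small $c>0$, assuming only that $\mathrm P\not\subseteq\mathrm{SPACE}(N^\delta)$ for some $\delta>0$. For matrices, $c=0$ is attained. Our reduction has subexponential size, so we do not obtain P-completeness under logarithmic space reductions.

We now compare this with earlier lower bounds. Solving positive linear programs exactly is P-complete \cite{TX98}, and every linear program is a three-way transportation problem \cite{DO06}. Kalai, Raz and Regev \cite{KRR16} proved that approximating linear programs over a fixed polyhedron is hard in small space. They used the no-signaling proofs of \cite{KRR14}, from which we borrow the idea of storing a computation in a locally decodable code. However, hardness of TOT says nothing about \eqref{depth}. The usual passage from TOT with accuracy $\delta$ to scaling makes $\log\rho$ of order $\delta^{-1}\log n$, and that many rounds already suffice for TOT \cite{ASA26}. Our instances have costs in $\{0,1\}$ and $\lambda=4\log n$, so they are strongly regularized. The barrier of \cite{FR21} comes from exponentially large scaling vectors, whereas ours have entries $O(\log n)$. Oracle lower bounds such as \cite{DG20} do not apply to algorithms that read the whole input.

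\subsection{Summary of the paper}
Section \ref{sec:alg} contains the algorithm and treats matrices. In Section \ref{sec:sys} we convert a sparse linear system into a positive $3$-tensor, whose approximate scalings tell whether the system is nearly solvable in $\ell_1$. In Section \ref{sec:circ} we convert a circuit into such a system. The key step is to encode the memory by a sign vector which, in a suitable orthonormal basis, is sparse if a given bit is $0$ and flat if it is $1$. The $\ell_2$ norm cannot see this difference, but the $\ell_1$ norm sees the largest gap that the dimension permits. This is what produces the exponent $1/2$. The lower bounds are deduced in Section \ref{sec:low}. Appendix \ref{app} describes the code that we use.

\section{Scaling algorithms}\label{sec:alg}
\subsection{An accelerated algorithm for positive tensors}
We combine the box-shaped trust regions of \cite{ALOW17,CMTV17}, the regularization of \cite{Nes12} and the accelerated projected gradient method \cite{BT09}.

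\begin{theorem}\label{upper}
Let $\cA\in\otimes^d\R^n$ be positive, let $\bp_1,\ldots,\bp_d$ be positive probability vectors, and let $\eps\in(0,1)$. Put $\Lambda=1+2\log\rho$. Then an $\eps$-scaling can be found in
\[
O\bigl(d^3\Lambda^{3/2}\eps^{-1/2}\log(2d\Lambda/\eps)\bigr)
\]
steps. Each step evaluates the marginals of one scaling of $\cA$ and performs coordinatewise operations on them.
\end{theorem}

\begin{proof}
Assume that the entries of $\cA$ lie in $[1/\rho,1]$. For $Y\in\R^{n\times d}$ let $\cF(Y)$ have the entries $a_{i_1,\ldots,i_d}\prod_jp_{i_j,j}e^{y_{i_j,j}}$. The coordinates of its marginals are $s_{i,j}=p_{i,j}e^{y_{i,j}}z_{i,j}$, where $z_{i,j}$ does not depend on the $j$-th column of $Y$, and $z_{i,j}\le\rho z_{i',j}$ for all $i,i'$. Set $\|Y\|_P^2=\sum p_{i,j}y_{i,j}^2$ and
\[
f(Y)=\|\cF(Y)\|_1-\sum_{i,j}p_{i,j}y_{i,j}+\frac\alpha2\|Y\|_P^2,\qquad \alpha=\frac{\eps}{4d\Lambda}.
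\]

We first bound the minimum point $Y^\star$ of $f$. There $s_{i,j}=p_{i,j}(1-\alpha y_{i,j})$, that is, $y_{i,j}-\log(1-\alpha y_{i,j})=-\log z_{i,j}$. The left side has slope at least $1$ in $y_{i,j}$. Hence two entries of a column of $Y^\star$ differ by at most $\log\rho$. Summing over $i$ gives $\|\cF(Y^\star)\|_1=1-\alpha\bar y$, where $\bar y=\sum_ip_{i,j}y_{i,j}$; in particular $\bar y$ does not depend on $j$. If $\bar y>\log\rho$, then Jensen's inequality gives $\|\cF(Y^\star)\|_1>1$. If $\bar y<-\log\rho$, then $Y^\star$ is negative and $\|\cF(Y^\star)\|_1<1$. Both are impossible, so $\|Y^\star\|_\infty\le\Lambda$.

Let $K=[-d\Lambda,\Lambda]^{n\times d}$. Call $Y\in K$ \emph{tame} if $s_{i,j}\le2p_{i,j}$ for all $i,j$. The point $0$ is tame. Any point of $K$ can be made tame as follows: for $j=1,\ldots,d$ in turn, lower each $y_{i,j}$ with $s_{i,j}>2p_{i,j}$ to $\log(2/z_{i,j})$. The point stays in $K$, because $z_{i,j}\le e^{(d-1)\Lambda}$. The value of $f$ does not increase, because along the way the partial derivative is at least $p_{i,j}(1-\alpha d\Lambda)>0$.

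Let $Y$ be tame and $\|Z-Y\|_\infty\le1/d$. The marginals of $\cF(Z)$ are at most $2e\,\bp_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hess}
\alpha\|V\|_P^2\le\nabla^2f(Z)[V,V]\le(2ed+\alpha)\|V\|_P^2\le6d\|V\|_P^2 .
\end{equation}
Let $Z^\circ$ minimize $f$ on the box $\{Z\in K:\|Z-Y\|_\infty\le1/(3d)\}$. Run $k$ steps of the accelerated projected gradient method on this box, from $Y$, in the norm $\|\cdot\|_P$. The projections act coordinatewise. Gradients are taken at points $Z'+t(Z'-Z'')$ with $Z',Z''$ in the box and $t\in[0,1]$, so \eqref{hess} holds on a convex set containing all points used. By \cite[Theorem 4.4]{BT09} and strong convexity, the last iterate $Z$ satisfies
\[
f(Z)-f(Z^\circ)\le\frac{12d}{k^2}\|Y-Z^\circ\|_P^2\le\frac{24d}{\alpha k^2}\bigl(f(Y)-f(Z^\circ)\bigr).
\]
Take $k=\lceil\sqrt{48d/\alpha}\,\rceil=O(d\sqrt{\Lambda/\eps})$, and then make $Z$ tame. This is one round. The box contains $Y+\theta(Y^\star-Y)$ for $\theta=1/(3d(d+1)\Lambda)$. By convexity, a round multiplies the gap $\Gamma=f(Y)-f(Y^\star)$ by at most $1-\theta/2$.

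At $Y=0$ we have $\Gamma\le1+d\Lambda$. Put $\tau=\eps/(24d^2)$. After $O(d^2\Lambda\log(2d\Lambda/\eps))$ rounds, $\Gamma\le\tau\eps/8$. Apply \eqref{hess} to $V=-\tau\,\mathrm{sign}\,\nabla f(Y)$. It gives $\Gamma\ge\tau\|\nabla f(Y)\|_1-3d^2\tau^2$, whence $\|\nabla f(Y)\|_1\le\eps/4$. Thus
\[
\|\s_j(\cF(Y))-\bp_j\|_1\le\eps/4+\alpha d\Lambda=\eps/2 .
\]
Dividing $\cF(Y)$ by its total mass changes each marginal by at most $\eps/2$.
\end{proof}

For fixed $d$ and uniform marginals, $O(\log(n\rho/\eps))$ bits of precision suffice. Indeed, errors of size $\xi$ add at most $\sqrt\xi\,(n\rho/\eps)^{O(1)}$ to $\Gamma$ in one round \cite[Proposition 2]{SRB11}, and later rounds contract $\Gamma$. So we have a parallel scaling algorithm of depth \eqref{depth} with $c=1/2$.

\subsection{Matrix scaling}
The next statement is a routine consequence of parallel matching algorithms. We include it to show that the restriction $d\ge3$ is necessary.

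\begin{proposition}\label{matrix}
For $d=2$ there is a randomized parallel scaling algorithm of depth $(\log(n\rho/\eps))^{O(1)}$.
\end{proposition}

\begin{proof}
Let $S$ be the doubly stochastic scaling of $A$. Summing $s_{ij}s_{kl}\ge\rho^{-2}s_{il}s_{kj}$ over $k,l$ gives $s_{ij}\ge1/(n\rho^2)$. Let $\Phi(U)=\sum u_{ij}\log(u_{ij}/a_{ij})$. For doubly stochastic $U$, the difference $\Phi(U)-\Phi(S)=\sum u_{ij}\log(u_{ij}/s_{ij})$ lies between $\frac12\|U-S\|_2^2$ and $n\rho^2\|U-S\|_2^2$.

Fix an integer $m$. By integrality of flows, some doubly stochastic matrix with entries in $\Z/m$ is entrywise within $1/m$ of $S$. Minimizing $\Phi$ over such matrices is a minimum cost flow problem. It has $m$ unit arcs for each $(i,j)$, whose costs are the successive increments of the corresponding convex term. Round these costs to multiples of $m^{-3}$. All data are now of polynomial magnitude, so the problem is solvable in randomized polylogarithmic depth \cite{KUW86,MVV87}. Its solution satisfies $\|U-S\|_2^2\le2(n^3\rho^2+2n)/m^2$. For a suitable $m=(n\rho/\eps)^{O(1)}$, the normalization of $[a_{ij}(u_{i1}/a_{i1})(u_{1j}/a_{1j})]$ is therefore an $\eps$-scaling.
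\end{proof}

\section{Linear systems and entropic relaxation}\label{sec:sys}
From now on the target marginals are uniform. For nonnegative $\cU$ and positive $\cQ$ let
\[
\cK(\cU\|\cQ)=\sum_e\bigl(u_e\log(u_e/q_e)-u_e+q_e\bigr).
\]
Every term of this sum is nonnegative. We need two known facts.
\begin{enumerate}[(F1)]
\item Let $\cU$ be a probability tensor with positive marginals, and let $\br_1,\ldots,\br_d$ be positive probability vectors. Then some nonnegative $\cU'$ with marginals $\br_j$ satisfies $\|\cU'-\cU\|_1\le2\sum_j\|\s_j(\cU)-\br_j\|_1$ \cite[Lemma 3.6]{Fri20}.
\item If two probability distributions on $m$ points have $\ell_1$ distance at most $\Delta\le1/2$, then their entropies differ by at most $\Delta\log(m/\Delta)$ \cite[Theorem 17.3.3]{CT06}.
\end{enumerate}
The cycles in the next proof are the usual device for encoding equations in three-way tables \cite{Kar72,DO06}. We let them carry signed flows on top of a constant flow $W$, which keeps the entropy almost constant.

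\begin{lemma}\label{tensor}
Let $B$ be an integer matrix with $N$ columns, each of $\ell_1$ norm at most $6$, and with no zero row. Let $b$ have entries in $\{0,\pm1\}$ and sum zero. Let $W\ge2$ be an integer, and put $n=12NW$ and $\lambda=4\log n$. One can construct in space $O(\log n)$ a tensor $\cC\in\{0,1\}^{n\times n\times n}$ such that the following holds for all $\eps\ge1/n$ and every $\eps$-scaling $\cF$ of $\exp(-\lambda\cC)$.
\begin{enumerate}[\upshape (a)]
\item If $B^\top y=0$ and $\|y\|_\infty\le1$, then $\langle\cC,\cF\rangle\ge|\langle b,y\rangle|/(14n)-\eps$.
\item If $\mu\in\R^N$ and $\|\mu\|_\infty\le W/2$, then
\[
\langle\cC,\cF\rangle\le\frac{12\|\mu\|_2^2}{Wn}+\frac{48\log n}{n}\|B\mu-b\|_1+75\,\eps\log n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Adjoin a row $*$ that makes all column sums zero, and put $b_*=0$. List the positive entries of a column $c$ with multiplicity, and pad the list to length $6$ with $*$. Do the same for the negative entries. This writes the extended column as $\sum_{k\in\Z_6}(\mathbf e_{r^+(c,k)}-\mathbf e_{r^-(c,k)})$.

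Let $I_1=I_2=[N]\times\Z_6$, and let $I_3$ be the set of rows, including $*$. Let $E\subset I_1\times I_2\times I_3$ consist of the $12N$ distinct triples
\[
e^+_{c,k}=\bigl((c,k),(c,k),r^+(c,k)\bigr),\qquad e^-_{c,k}=\bigl((c,k),(c,k-1),r^-(c,k)\bigr).
\]
Let $m_j(i)$ be $W$ times the number of triples of $E$ with $j$-th coordinate $i$, increased by $b_i$ if $j=3$. These are positive integers, and $\sum_im_j(i)=n$ for each $j$.

Replace each $i\in I_j$ by $m_j(i)$ copies. This gives three index sets of size $n$. The entry of $\cC$ is $0$ on the copies of the triples in $E$, and $1$ elsewhere. The \emph{lift} of a tensor $[u_e]$ on $I_1\times I_2\times I_3$ is obtained by spreading $u_e/n$ evenly over the copies of $e$.

(a) Put $y_*=0$ and $\psi_3=y$. Define
\[
\psi_2(c,k)=\sum_{l=1}^k\bigl(y_{r^-(c,l)}-y_{r^+(c,l)}\bigr),\qquad\psi_1(c,k)=-\psi_2(c,k)-y_{r^+(c,k)}.
\]
As $B^\top y=0$, these depend only on $k$ modulo $6$. Also $\sum_j\|\psi_j\|_\infty\le7+6+1=14$. The function $\psi(i_1,i_2,i_3)=\sum_j\psi_j(i_j)$ vanishes on $E$. Hence
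\[
\sum_j\langle\psi_j,m_j\rangle=W\sum_{e\in E}\psi(e)+\langle b,y\rangle=\langle b,y\rangle .
\]
Extend $\psi$ to the copies. Then $\langle\psi,\cF\rangle$ is within $14\eps$ of $\langle b,y\rangle/n$, and $|\langle\psi,\cF\rangle|\le14\langle\cC,\cF\rangle$. This proves (a).

(b) Let $\cQ$ be the lift of the tensor equal to $W$ on $E$ and to $Wn^{-4}$ elsewhere. It is a scaling of $\exp(-\lambda\cC)$, its entries lie in $[n^{-8},1]$, and $\langle\cC,\cQ\rangle\le1/n$. Let $\cU$ be the lift of the tensor equal to $W\pm\mu_c$ at $e^\pm_{c,k}$ and to $0$ off $E$. Since $(1+t)\log(1+t)-t\le t^2$,
\[
\cK(\cU\|\cQ)\le\frac{12\|\mu\|_2^2}{Wn}+\frac1n .
\]

The tensor $\cU$ is a probability tensor with positive marginals, of which the first two are uniform. The third is within $2\|B\mu-b\|_1/n$ of uniform; the factor $2$ accounts for the row $*$. By (F1) there is $\cU'$ with the same marginals as $\cF$ such that
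\[
\|\cU'-\cU\|_1\le\Delta:=6\eps+4\|B\mu-b\|_1/n .
\]
If $\Delta>1/2$ then (b) is trivial. Otherwise $1/n\le\Delta\le1/2$, and (F2) together with the bounds on $\cQ$ gives
\[
\cK(\cU'\|\cQ)\le\cK(\cU\|\cQ)+4\Delta\log n+8\Delta\log n .
\]
The entries $\log(f_e/q_e)$ are sums of functions of one index. Therefore $\cK(\cU'\|\cQ)=\cK(\cU'\|\cF)+\cK(\cF\|\cQ)\ge\cK(\cF\|\cQ)$. Finally, $f\log(f/q)-f+q\ge f-2q$ for $f,q>0$, so $\langle\cC,\cF\rangle\le\cK(\cF\|\cQ)+2/n$. Combine these inequalities and use $3/n\le3\eps\log n$.
\end{proof}

\section{Circuits and linear systems}\label{sec:circ}
\subsection{Reversible circuits}\label{subsec:rev}
A \emph{reversible circuit} on $w$ wires acts on $x\in\F_2^w$ by a sequence of gates $x_c\leftarrow x_c+\phi(x_a,x_{a'})$, where $c\notin\{a,a'\}$ and $\phi$ is a Boolean function. We say that it \emph{returns} if it maps $0$ to $0$.

Evaluating a Boolean circuit with $T$ gates, inputs included, reduces to this question for $2T+1$ gates and $T+1$ wires \cite{Ben73}. Compute each gate on a fresh wire, copy the output to the last wire, and undo the computation. The resulting circuit returns if and only if the output is $0$.

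We break a reversible circuit with $T$ gates into $L=4T$ steps, each of which reads one bit. Add a register $s\in\F_2^2$. Step $t$ has the form
\[
\sigma=x_{a_t},\qquad s\leftarrow\pi_{t,\sigma}(s),\qquad x\leftarrow x+\delta_t(s).
\]
Here $\pi_{t,0},\pi_{t,1}$ are permutations of $\F_2^2$, and $\delta_t:\F_2^2\to\F_2^w$ is evaluated at the new value of $s$. For the gate above, the four steps add $x_a,x_{a'},x_{a'},x_a$ to $s_1,s_2,s_2,s_1$ respectively. The second step has $\delta_t(s)=\phi(s_1,s_2)\mathbf e_c$, and the others have $\delta_t=0$. Let $(s^t,x^t)$ be the state after $t$ steps, starting from $(0,0)$. Then $s^L=0$, and the circuit returns if and only if $x^L=0$.

\subsection{Sparse and flat vectors}
We use the following form of Efremenko's locally decodable codes \cite{Efr12}. A proof is given in Appendix \ref{app}.

\begin{lemma}\label{code}
For $w\ge16$ there are linear forms $\ell_\omega$ on $\F_2^w$, indexed by a set $\Omega_0$, with the following properties.
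\begin{enumerate}[\upshape (a)]
\item $|\Omega_0|\ge64$, and $D(w):=\log|\Omega_0|\le\exp\bigl(O(\sqrt{\log w}\,\log\log w)\bigr)$.
\item For each $a\in[w]$ the set $\Omega_0$ is partitioned into ordered quadruples. For half of them, called good for $a$, the four forms add up to $x_a$.
\end{enumerate}
The forms, the partitions and the good quadruples are computable in space $O(D(w)+\log w)$.
\end{lemma}

Fix an integer $h\ge2$. Put $q=2^h$, $\Omega=\Omega_0^{3h}$ and $R=|\Omega|$. Encode $x\in\F_2^w$ by the vector $\chi_x\in\{\pm1\}^\Omega$ with entries
\[
\chi_x(\omega_1,\ldots,\omega_{3h})=(-1)^{\ell_{\omega_1}(x)+\cdots+\ell_{\omega_{3h}}(x)}.
\]
Then $\chi_0=\1$ and $\chi_{x+x'}=\chi_x\circ\chi_{x'}$, where $\circ$ is the entrywise product.

\begin{lemma}\label{bases}
For $a\in[w]$ and $\sigma\in\F_2$ there are orthogonal matrices $G_{a,\sigma,1},\ldots,G_{a,\sigma,h}$ on $\R^\Omega$. Each of their columns has either four nonzero entries $\pm1/2$ or one nonzero entry $1$. The products $G^{(i)}_{a,\sigma}=G_{a,\sigma,i}\cdots G_{a,\sigma,1}$, for $0\le i\le h$, satisfy:
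\begin{enumerate}[\upshape (a)]
\item If $x_a=\sigma$, then $\|G^{(i)}_{a,\sigma}\chi_x\|_\infty\le q$ for all $i$, and $\|G^{(h)}_{a,\sigma}\chi_x\|_1\le2R/q$.
\item If $x_a\ne\sigma$, then $G^{(i)}_{a,\sigma}\chi_x\in\{\pm1\}^\Omega$ for all $i$.
\end{enumerate}
In particular, $|\langle\chi_x,\1\rangle|\le R/2$ for $x\ne0$.
\end{lemma}

\begin{proof}
There are four vectors in $\{\pm1\}^4$ with first entry $1$ and with product of entries $(-1)^\sigma$. They are pairwise orthogonal. Let $O_\sigma$ be the orthogonal matrix whose rows are their halves. Take $\xi\in\{\pm1\}^4$. If the product of its entries is $(-1)^\sigma$, then $O_\sigma\xi$ has a single nonzero entry, equal to $\pm2$. Otherwise $\xi$ differs from each of the four vectors in one or three places, so $O_\sigma\xi\in\{\pm1\}^4$.

Call a coordinate of $\omega\in\Omega$ good if it belongs to a quadruple that is good for $a$. The first $h$ good coordinates, or all of them if there are fewer, are called active. Let $k(\omega)$ be their number. Varying the active coordinates within their quadruples does not change which coordinates are active. It partitions $\Omega$ into blocks, and the block of $\omega$ has size $4^{k(\omega)}$. On a block with $k$ active coordinates,
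\[
\chi_x=\pm\,\xi_1\otimes\cdots\otimes\xi_k,
\]
where each $\xi_i\in\{\pm1\}^4$ has product of entries $(-1)^{x_a}$. On this block let $G_{a,\sigma,i}$ apply $O_\sigma$ to the $i$-th factor if $i\le k$, and be the identity otherwise.

Part (b) and the first bound in (a) are now clear. If $x_a=\sigma$, then $G^{(h)}_{a,\sigma}\chi_x$ has exactly one nonzero entry on the block, equal to $\pm2^k$. So its $\ell_1$ norm is $\sum_\omega2^{-k(\omega)}$. The number $g$ of good coordinates of a random $\omega$ is binomial with parameters $3h$ and $1/2$. Therefore this norm is at most
\[
R\,\bigl(2^{-h}+\mathbb E\,2^{-g}\bigr)=R\,\bigl(2^{-h}+(3/4)^{3h}\bigr)\le2R/q .
\]
For the last claim choose $a$ with $x_a=1$, and apply $G^{(h)}_{a,0}$ to $\chi_x$ and $\chi_0$.
\end{proof}

\subsection{The linear system}
The unknowns are vectors $\mu^i_{t,s,\sigma}\in\R^\Omega$, where $t\in[L]$, $s\in\F_2^2$, $\sigma\in\F_2$ and $0\le i\le h$. One should think of $\mu^0_{t,s,\sigma}$ as the encoded memory that enters step $t$ with register $s$ and reads the bit $\sigma$. The equations are
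\begin{align}
\sum_{(s,\sigma):\,\pi_{t,\sigma}(s)=s'}\chi_{\delta_t(s')}\circ\mu^0_{t,s,\sigma}-\sum_\sigma\mu^0_{t+1,s',\sigma}&=b_{t,s'},\label{node}\\
2G_{a_t,\sigma,i}\,\mu^{i-1}_{t,s,\sigma}-2\mu^i_{t,s,\sigma}&=0\qquad(i\in[h]),\label{fly}\\
\mu^h_{t,s,\sigma}&=0.\label{port}
\end{align}
In \eqref{node} we take $0\le t\le L$ and $s'\in\F_2^2$. The first sum is absent for $t=0$, and the second for $t=L$. We put $b_{0,0}=-\1$ and $b_{L,0}=\1$; all other $b_{t,s'}$ vanish.

Write the system as $B\mu=b$. It has $N=8L(h+1)R$ unknowns. An unknown contributes $2$, $4$, $2$ and $1$, at most, to the $\ell_1$ norm of its column through \eqref{node}, the two terms of \eqref{fly}, and \eqref{port} respectively. Each unknown occurs in just two consecutive places of this list. So the columns have norm at most $6$, and the assumptions of Lemma \ref{tensor} hold.

\begin{lemma}\label{system}
\begin{enumerate}[\upshape (a)]
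\item If the circuit returns, then \eqref{node} and \eqref{fly} have a solution $\mu$ with
\[
\|\mu\|_\infty\le q,\qquad\|\mu\|_2^2=L(h+1)R,\qquad\|B\mu-b\|_1\le2LR/q .
\]
\item Otherwise there is $y$ with $B^\top y=0$, $\|y\|_\infty\le1$ and $|\langle b,y\rangle|\ge R/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma^t=x^{t-1}_{a_t}$ be the bit that is read at step $t$.

(a) Put $\mu^i_{t,s,\sigma}=G^{(i)}_{a_t,\sigma}\chi_{x^{t-1}}$ if $(s,\sigma)=(s^{t-1},\sigma^t)$, and $\mu^i_{t,s,\sigma}=0$ otherwise. Then \eqref{fly} holds. So does \eqref{node}, because $\chi_{\delta_t(s^t)}\circ\chi_{x^{t-1}}=\chi_{x^t}$ and $x^0=x^L=0$. The three estimates follow from orthogonality and Lemma \ref{bases}(a).

(b) Give \eqref{node} the multiplier $y_{t,s'}=\chi_{x^t}$ if $s'=s^t$, and $y_{t,s'}=0$ otherwise. In this combination of the equations \eqref{node}, the coefficient of $\mu^0_{t,s,\sigma}$ is
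\[
v=\chi_{\delta_t(s')}\circ y_{t,s'}-y_{t-1,s}=\bigl(1_{s'=s^t}-1_{s=s^{t-1}}\bigr)\chi_{x^{t-1}},\qquad s'=\pi_{t,\sigma}(s).
\]
If $\sigma=\sigma^t$, then $v=0$, since $\pi_{t,\sigma}$ is a permutation that takes $s^{t-1}$ to $s^t$. If $\sigma\ne\sigma^t$, then Lemma \ref{bases}(b) applies to $x^{t-1}$. In both cases $\|G^{(i)}_{a_t,\sigma}v\|_\infty\le1$ for all $i$.

For this triple $(t,s,\sigma)$, give the $i$-th equation \eqref{fly} the multiplier $-\frac12G^{(i)}_{a_t,\sigma}v$, and give \eqref{port} the multiplier $-G^{(h)}_{a_t,\sigma}v$. By orthogonality, the coefficients of $\mu^0_{t,s,\sigma},\ldots,\mu^h_{t,s,\sigma}$ all cancel. Thus $B^\top y=0$ and $\|y\|_\infty\le1$. As $x^L\ne0$, Lemma \ref{bases} gives $\langle b,y\rangle=\langle\chi_{x^L},\1\rangle-R\le-R/2$.
\end{proof}

Note that $B$ and $b$ are determined locally by the gates. The states $(s^t,x^t)$ occur only in the proof. Hence the system is constructible in space $O(\log(RLw))$.

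\section{Lower bounds}\label{sec:low}
\subsection{Tensor scaling}
We can now prove the main result.

\begin{theorem}\label{main}
Fix a rational $\kappa\in(0,1)$. Let $T$ be sufficiently large, and put $\eps=1/\lceil T^{2+\kappa}\rceil$. Given a reversible circuit with $T$ gates on $w$ wires, $16\le w\le T$, one can construct in space $O(\log n)$ a tensor $\cC\in\{0,1\}^{n\times n\times n}$ and a rational $\gamma\ge1000\,\eps$ with the following properties. First,
\[
\log n=O(D(w)\log T)\le T^{o(1)}.
\]
Second, let $\cA=n^4\exp(-4\log n\cdot\cC)$, whose entries are $1$ and $n^4$. Then every $\eps$-scaling $\cF$ of $\cA$ to uniform marginals satisfies
\[
\langle\cC,\cF\rangle\le\gamma/100\ \text{ if the circuit returns},\qquad\langle\cC,\cF\rangle\ge\gamma/30\ \text{ otherwise}.
\]
\end{theorem}

\begin{proof}
Let $q=2^h$ be the least power of $2$ that is at least $T^{1+\kappa/2}$. Apply Lemma \ref{tensor} with $W=2q$ to the system \eqref{node}--\eqref{port}. Then $n=192\,qL(h+1)R$ and $\log R=3hD(w)$, which gives the bound on $\log n$. Also $n\ge R\ge q^{18}$, so $\eps\ge1/n$. Put
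\[
\gamma=\frac Rn=\frac1{192\,qL(h+1)}=T^{-2-\kappa/2-o(1)}.
\]
Then $\eps\log n=o(\gamma)$.

If the circuit does not return, Lemmas \ref{system}(b) and \ref{tensor}(a) give $\langle\cC,\cF\rangle\ge\gamma/28-\eps$. If it returns, Lemmas \ref{system}(a) and \ref{tensor}(b) give
\[
\langle\cC,\cF\rangle\le\gamma\,\frac Lq\,\bigl(6(h+1)+96\log n\bigr)+75\,\eps\log n .
\]
This is $o(\gamma)$, because $L/q\le4T^{-\kappa/2}$.
\end{proof}

The exact scaling is an $\eps$-scaling. So the lower bounds below also apply to the task of estimating, within $\eps$, the transport cost of the entropic optimizer at $\lambda=4\log n$.

\begin{corollary}\label{lower}
Fix $d\ge3$ and consider parallel scaling algorithms for $d$-tensors.
\begin{enumerate}[\upshape (a)]
\item Suppose that one has depth \eqref{depth} with $c\ge0$. Then for every $\delta>0$, Boolean circuits with $T$ gates can be evaluated by circuits of depth $O(T^{2c+\delta})$ and size $2^{T^{o(1)}}$, constructible in space $T^{o(1)}$ and randomized if the algorithm is. Hence, under {\upshape (H)}, the least possible exponent is $c=1/2$.
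\item Suppose that for every $c>0$ a deterministic one has depth \eqref{depth}. Then $\mathrm P\subseteq\mathrm{SPACE}(N^\delta)$ for every $\delta>0$.
\item Suppose that one has depth $\exp((\log\rho)^{1-\delta})(\log(n\rho/\eps))^{O(1)}$ for some $\delta\in(0,1)$. Then for every fixed $C$, one can decide whether a reversible circuit with $T$ gates on $(\log T)^C$ wires returns, in depth $T^{o(1)}$ and size $\exp((\log T)^{1+o(1)})$, using randomness if the algorithm does.
\end{enumerate}
\end{corollary}

\begin{proof}
Summing an $\eps$-scaling of $\cA\otimes\1\otimes\cdots\otimes\1$ over the last $d-3$ indices gives an $\eps$-scaling of $\cA$. So we may assume $d=3$.

A computation in space $O(\log n)$ has circuits of depth $O(\log^2n)$ and size $n^{O(1)}$. Construct $\cA$ as in Theorem \ref{main}, run the algorithm, and compare the cost of its output with $\gamma/50$. This decides whether the circuit returns. The total size is $n^{O(1)}$, and $\log(n\rho/\eps)=O(\log n)$.

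(a) The depth is $T^{(2+\kappa)c+o(1)}$, and $\kappa$ is arbitrarily small. Use the reduction of Subsection \ref{subsec:rev}. The value $c=1/2$ is attained by Theorem \ref{upper}.

(b) By (a), every problem in $\mathrm P$ has deterministic circuits of depth $O(N^\delta)$ that are constructible in space $N^{o(1)}$. These can be evaluated in space $O(N^\delta)$ \cite{Bor77}.

(c) Here $D(w)\le(\log T)^{o(1)}$, so $\log\rho=4\log n\le(\log T)^{1+o(1)}$. Thus $(\log\rho)^{1-\delta}=o(\log T)$.
\end{proof}

Part (c) concerns the rate of geometric convergence. The bound of \cite{Car22} is logarithmic in $1/\eps$ but exponential in $\log\rho$. The circuits in (c) include long iterations of a permutation of $(\log T)^C$ bits. The standard way to parallelize them is to tabulate all $2^{(\log T)^C}$ states. Unless one can do much better, no parallel scaling algorithm for $d\ge3$ combines a polylogarithmic dependence on $n/\eps$ with a dependence $\exp((\log\rho)^{1-\delta})$ on $\rho$.

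\subsection{Distance to an affine subspace}
By \emph{$\ell_p$ regression} we mean computing the $\ell_p$ distance from the origin to a rational affine subspace, taken to be $\infty$ if the subspace is empty. For $p=2$ this is linear algebra, and polylogarithmic space suffices.

\begin{corollary}\label{regr}
Fix $p\in[1,\infty]$ with $p\ne2$. If $\ell_p$ regression can be approximated within a factor $2$ in deterministic polylogarithmic space, then $\mathrm P\subseteq\mathrm{SPACE}(N^{o(1)})$.
\end{corollary}

\begin{proof}
For conjugate exponents $p$ and $p'$, the numbers $\min\{\|v\|_p:Mv=b\}$ and $\min\{\|M^\top y\|_{p'}:\langle b,y\rangle=1\}$ are reciprocal. So we may assume $p<2$.

Let $v\in\R^{8LR}$ be the vector formed by all $\mu^h_{t,s,\sigma}$. Use \eqref{fly} to express the other unknowns through $v$. The coefficients are entries of the tensor products in Lemma \ref{bases}, so they are computable in space $O(\log(RL))$. Now \eqref{node} defines an affine subspace, and $\|v\|_1=\|B\mu-b\|_1$ on it.

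If the circuit returns, the solution in Lemma \ref{system}(a) has $\|v\|_1\le2LR/q$ and $\|v\|_2^2=LR$. By H\"older's inequality,
\[
\|v\|_p^p\le\|v\|_1^{2-p}\|v\|_2^{2p-2}\le2LRq^{p-2}.
\]
Otherwise Lemma \ref{system}(b) gives $\|v\|_1\ge R/2$ on the whole subspace, and so
\[
\|v\|_p^p\ge(R/2)^p(8LR)^{1-p}\ge R/(32L).
\]
Choose $h=O(\log T)$ with $q^{2-p}>1024L^2$. The two distances then differ by a factor larger than $4$. The instance has size $2^{T^{o(1)}}$ and is constructible in space $T^{o(1)}$.
\end{proof}

\appendix
\section{A locally decodable code}\label{app}
We prove Lemma \ref{code}. The construction is due to Efremenko \cite{Efr12}, and it rests on the modular set systems of \cite{BBR94,Gro00}.

\begin{proof}[Proof of Lemma \ref{code}]
Let $m_3$ and $m_5$ be the least powers of $3$ and $5$ that are at least $\sqrt{\log_2w}+1$. Put $k=m_3m_5-1$. Then $\log_2w\le k=O(\log w)$. Identify the elements of $[w]$ with distinct strings in $\{0,1\}^k$. Let $t(a,a')$ be the number of places where $a$ and $a'$ agree. Consider
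\[
g(t)=1-10\binom t{m_3-1}-6\binom t{m_5-1}\in\Z_{15}.
\]
Let $p\in\{3,5\}$. By Lucas' theorem, $g(t)\equiv0\pmod p$ if $m_p$ divides $t+1$, and $g(t)\equiv1\pmod p$ otherwise. Hence $g(k)=0$, and $g(t)\in\{1,6,10\}$ for $0\le t<k$.

The number $\binom{t(a,a')}r$ counts the assignments to $r$ places that agree with both $a$ and $a'$. So it is an inner product of explicit vectors of length at most $(2k)^r$. Thus there are explicit $u_a,v_a\in\Z_{15}^m$, with $m=(2k)^{O(\sqrt{\log w})}$, such that $\langle u_{a'},v_a\rangle=g(t(a,a'))$.

Let $\zeta$ generate the multiplicative group of $\F_{16}$. Let $\Pi(X)=\sum_{i=0}^3c_iX^i$ be the polynomial with roots $\zeta,\zeta^6,\zeta^{10}$ and with $\Pi(1)=1$. Let $\tr$ be the trace from $\F_{16}$ to $\F_2$. Put $\Omega_0=\Z_{15}^m\times\F_{16}\times\{0,1,2,3\}$ and
\[
\ell_{z,\theta,i}(x)=\sum_{a'\in[w]}x_{a'}\tr\bigl(\theta c_i\zeta^{\langle u_{a'},z\rangle}\bigr).
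\]
For fixed $a$, the quadruples $\{(z+iv_a,\theta,i):0\le i\le3\}$ partition $\Omega_0$. The four forms of such a quadruple add up to
\[
\sum_{a'}x_{a'}\tr\Bigl(\theta\zeta^{\langle u_{a'},z\rangle}\Pi\bigl(\zeta^{\langle u_{a'},v_a\rangle}\bigr)\Bigr)=x_a\tr\bigl(\theta\zeta^{\langle u_a,z\rangle}\bigr).
\]
For each $z$ the last trace equals $1$ for exactly half of the $\theta$. All these objects are computable in space $O(m+\log w)$.
\end{proof}

\end{document}
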